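\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,geometry}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\pto}{\overset{p}{\rightarrow}}
\newcommand{\dto}{\overset{d}{\rightarrow}}
\newcommand{\head}[1]{\bigskip\noindent\textbf{#1}.}

\begin{document}

\begin{center}
\textbf{\Large Quasi Maximum-Likelihood Estimation of Long Dynamic\\[3pt] Panels with an Unrestricted Error Covariance Matrix}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This paper derives the limit distribution of levels and differenced quasi maximum-likelihood (QML) estimators of a $p$th-order dynamic panel data model when the error covariance matrix is unrestricted and the number of periods, $T$, may grow in proportion to the number of individuals, $N$. The errors may be non-normal and conditionally heteroskedastic. The slope estimator obtained by global maximization is $\sqrt{NT}$-consistent and asymptotically normal for every limit of $T/N$ below the point at which the likelihood becomes unbounded. The fixed-$T$ limit law remains valid if and only if $T/N\rightarrow 0$. Otherwise the variance has an additional term, and third moments of the errors can produce a bias. Both are given in closed form, together with a bias correction and standard errors that are valid whether or not $T$ grows.
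\end{abstract}

\section{Introduction}

A likelihood for a dynamic panel data model must say how the errors are correlated over time, and a mistake on this point generally makes the estimator inconsistent. The safe course, which goes back to Bhargava and Sargan (1983), is to leave the $T\times T$ error covariance matrix unrestricted. Phillips (2017) showed that the resulting quasi maximum-likelihood (QML) estimators, in levels and in differences, do not need normality, conditional homoskedasticity, or a model for the initial observations. His theorems have three limitations. They hold $T$ fixed, they assume that the limiting Hessian is negative definite, and they concern a maximizer over an unspecified neighborhood of the true parameter vector.

Related work has dealt with such issues by restricting the covariance matrix. For fixed $T$, Kruiniger (2013, 2025) and Alvarez and Arellano (2022) studied identification and inference with error components, and Bai and Mones (2025) studied global identification with a factor structure. Likelihood theory for large $N$ and large $T$ was developed by Alvarez and Arellano (2003) and Bai (2013, 2023), among others. In those papers the idiosyncratic errors are serially uncorrelated, and the number of covariance parameters is at most of order $T$. An unrestricted matrix has $T(T+1)/2$ parameters. When $T$ is proportional to $N$, this is a positive fraction of the number of observations, and the QML estimator of the matrix is not consistent in operator norm. I know of no earlier distribution theory for the QML slope estimator in that case.

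This paper provides such a theory. Its main result, Theorem 2, concerns the slope estimator $\widehat\varphi$ obtained by maximizing over the whole parameter space. If there are $K$ exogenous regressors and $T/N\rightarrow c<1/(K+1)$, then
\[
\sqrt{N(T-1)}\,(\widehat\varphi-\varphi_0)\dto
\mathcal N\Big(-\sqrt c\,A^{-1}b,\ A^{-1}BA^{-1}+\frac{c}{1-c}A^{-1}\Big).
\]
Here $A^{-1}BA^{-1}$ is the usual sandwich matrix and $b$ measures skewness of the errors. For fixed $T$ the theorem needs no more than the $4+\epsilon$ moments used by Phillips (2017). The range of $c$ cannot be extended beyond its endpoint, for the likelihood is then unbounded. The setting resembles the many-instrument asymptotics of Bekker (1994), but here the number of equations grows as well, so that the number of moment conditions can be of order $N^2$.

The paper has three further results. For fixed $T$, the Hessian assumption is shown to be equivalent to a rank condition, under which the global maximizer is strongly consistent. The differenced estimator is shown to obey the same theory as the levels estimator, and to be asymptotically equivalent to it when $T\rightarrow\infty$. Finally, a single studentized statistic is shown to be asymptotically standard normal over the whole range of $c$.

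\section{Levels QML}

The model is
\begin{equation}
y_{it}=\sum_{j=1}^p\delta_{0j}y_{i,t-j}+x_{it}'\beta_0+e_{it}\qquad(t=1,\ldots,T,\ \ i=1,\ldots,N),\label{model}
\end{equation}
where $T\geq2$ and $x_{it}$ is $K\times1$. The slope vector $\varphi=(\delta',\beta')'$ has $k=p+K$ elements. Let $y_i=(y_{i1},\ldots,y_{iT})'$ and $y_i^o=(y_{i0},\ldots,y_{i,1-p})'$, let $x_i$ list the distinct elements of $x_{i1},\ldots,x_{iT}$, and put $z_i=(1,x_i',y_i^{o\prime})'$. I call $(z_i',y_i')'$ the data vector. Its length, $m$, is $(K+1)T+p+1$ when no elements of the $x_{it}$s coincide.

Levels QML adds the control function $z_i'\theta$ to (\ref{model}), as in Chamberlain (1982) and Phillips (2017). Let $u_i(\varphi,\theta)$ have elements $y_{it}-\sum_j\delta_jy_{i,t-j}-x_{it}'\beta-z_i'\theta$. The estimator maximizes
\[
L_N(\varphi,\theta,\Omega)=-\frac12\ln\det\Omega-\frac1{2N}\sum_{i=1}^Nu_i(\varphi,\theta)'\Omega^{-1}u_i(\varphi,\theta)
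\]
over all $\varphi$, all $\theta$, and all positive definite $\Omega$.

It is helpful to concentrate out $\theta$ and $\Omega$. Set $n=T-1$ and $\Delta y_i=(\Delta y_{i2},\ldots,\Delta y_{iT})'$. Let $W_i$ be the $n\times k$ matrix with rows $(\Delta y_{i,t-1},\ldots,\Delta y_{i,t-p},\Delta x_{it}')$, $t=2,\ldots,T$, and put $\varepsilon_i(\varphi)=\Delta y_i-W_i\varphi$. Let $Z$ and $\mathcal E(\varphi)$ have rows $z_i'$ and $\varepsilon_i(\varphi)'$, and let $P_Z$ be the orthogonal projection on the columns of $Z$. The next lemma is the classical limited information ML calculation (cf.\ Bhargava and Sargan 1983).

\head{Lemma 1} If the data vectors span $\mathbb R^m$, then for each $\varphi$ the function $L_N(\varphi,\cdot,\cdot)$ has a unique maximizer. Apart from a term free of $\varphi$, the maximum is $-Q_N(\varphi)/2$, where
\[
Q_N(\varphi)=\ln\det[\mathcal E(\varphi)'\mathcal E(\varphi)]-\ln\det[\mathcal E(\varphi)'(I-P_Z)\mathcal E(\varphi)].
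\]
If $N<m$ and the sample, apart from the constant, has a density, then $L_N$ is almost surely unbounded above.

\head{Proof} See Appendix A.

\bigskip
Write $\varepsilon_i=\varepsilon_i(\varphi_0)=(\Delta e_{i2},\ldots,\Delta e_{iT})'$ and $\Sigma=E(\varepsilon_i\varepsilon_i')$. Let $\overline W_i$ be the linear projection of $W_i$ on $z_i$, element by element, and define
\[
A_N=n^{-1}E(\overline W_i'\Sigma^{-1}\overline W_i).
\]
The true value $\theta_0$ is the coefficient in the linear projection of $e_{it}$ on $z_i$, and $\Omega_0$ is the second-moment matrix of $u_i(\varphi_0,\theta_0)$. Let $H_0$ denote the Hessian of $E(L_N)$ at the true values.

\head{Theorem 1} Let $T$ be fixed, and let the data vectors have uniformly bounded moments of order $2+\epsilon$ for some $\epsilon>0$. Assume:
\begin{description}
\item[C1:] the data vectors are independent across $i$ and have a common positive definite second-moment matrix $\Xi$, and $E(z_i\varepsilon_i')=0$.
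\end{description}
Then $H_0$ is negative definite if and only if $A_N$, which here does not depend on $N$, is nonsingular. In that case, almost surely, $L_N$ has a unique global maximizer for all large $N$, and it converges to $(\varphi_0,\theta_0,\Omega_0)$. If $A_N$ is singular, the maximum of $E(L_N)$ is attained at every $\varphi$ with $A_N(\varphi-\varphi_0)=0$.

\head{Proof} See Appendix B.

\bigskip
Condition C1 restates the independence and second-moment assumptions of Phillips (2017). Nonsingularity of $A_N$ is the rank condition for using $z_i$ as instruments in the differenced equations. Theorem 1 therefore shows that, under his assumptions, his local maximizer is eventually the global one.

Now let $T$ depend on $N$, with $p$, $K$, and $\varphi_0$ fixed. In what follows $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\|X\|_r=(E|X|^r)^{1/r}$. The letter $M$ denotes a finite constant that does not depend on $i$, $N$, or $T$ and may change from line to line.

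Let $s_i=\Xi^{-1/2}(z_i',y_i')'$. Let $\mathcal K_i$ be $\Var(s_i\otimes s_i)$ minus its value for a standard normal vector, so that
\begin{equation}
\Cov(s_i'D_1s_i,s_i'D_2s_i)=\tr(D_1D_2)+\tr(D_1D_2')+\mathrm{vec}(D_1)'\mathcal K_i\,\mathrm{vec}(D_2).\label{cum}
\end{equation}
Let $\mathsf L$ be the $n\times n$ matrix with ones just below the diagonal and zeros elsewhere, and put $\mathsf F(\delta)=(I-\sum_j\delta_j\mathsf L^j)^{-1}$. Finally, define
\[
f_i=n^{-1/2}\,\overline W_i'\Sigma^{-1}\varepsilon_i,\qquad
\ell_i=n^{-1/2}(\varepsilon_i'\Sigma^{-1}\varepsilon_i-n),
\]
and set $B_N=N^{-1}\sum_iE(f_if_i')$ and $b_N=N^{-1}\sum_iE(f_i\ell_i)$.

\head{Theorem 2} Let $N\rightarrow\infty$ with $T/N\rightarrow c\geq0$ and $\limsup m/N<1$. Assume C1 and the following:
\begin{description}
\item[C2:] for some $r>2$, $\|s_i'Ds_i-\tr D\|_r\leq M\|D\|_F$ for every nonrandom $m\times m$ matrix $D$;
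\item[C3:] $\|\Sigma^{-1/2}E(ww')\Sigma^{-1/2}\|\leq M$ for each of the last $K$ columns $w$ of $W_i$; $(\Sigma^{-1})_{11}E[(\Delta y_{it})^2]\leq M$ for $2-p\leq t\leq1$; and $\|\Sigma^{-1/2}D\Sigma^{1/2}\|\leq M$ for $D=\mathsf L$ and $D=\mathsf F(\delta_0)$;
\item[C4:] $A_N\rightarrow A$, with $A$ positive definite, $B_N\rightarrow B$, and, if $c>0$, $b_N\rightarrow b$; and
\item[C5:] $\max_i\|\mathcal K_i\|_F^2=o(Nn)$.
\end{description}
Then, with probability approaching one, $L_N$ has a unique global maximizer, and its slope component satisfies
\begin{equation}
\sqrt{Nn}\,(\widehat\varphi-\varphi_0)\dto
\mathcal N\Big(-\sqrt c\,A^{-1}b,\ A^{-1}BA^{-1}+\frac c{1-c}A^{-1}\Big),\label{limit}
\end{equation}
where the mean is zero if $c=0$.

\head{Proof} See Appendix C.

\bigskip
For fixed $T$, Condition C2 says that the data have bounded moments of order $2r>4$, and C3 holds trivially for any $\delta_0$. Moreover, C2 and (\ref{cum}) give $\|\mathcal K_i\|\leq M$ and hence $\|\mathcal K_i\|_F^2\leq Mn^2$. Thus C5 is automatic whenever $c=0$. For growing $T$, Conditions C2 and C5 limit dependence over time, and C3 is a stability condition. Section 5 derives all three from primitive assumptions. The errors need not be independent of the regressors, or even mean independent of them.

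Because $A^{-1}$ is positive definite, the limit in (\ref{limit}) has the fixed-$T$ form $\mathcal N(0,A^{-1}BA^{-1})$ if and only if $c=0$. No stronger restriction, such as $T^2/N\rightarrow0$, is needed, although the number of parameters may far exceed $N$.

The bias differs from the familiar incidental parameter bias of the within estimator. It is of order $1/N$ rather than $1/T$, and it is zero if $\varepsilon_i$ is symmetrically distributed about zero given $z_i$. If, in addition, $E(\varepsilon_i\varepsilon_i'|z_i)=\Sigma$, then $B=A$ and the limit is $\mathcal N(0,A^{-1}/(1-c))$. Note also that the length of $z_i$ restricts the range of $c$ but does not enter the inflation factor.

\section{Differenced QML}

The differenced estimator of Phillips (2017), which builds on Hsiao et al.\ (2002), combines the differenced equations with linear projections of $\Delta y_{i,2-p},\ldots,\Delta y_{i1}$ on $(1,x_i')'$. It maximizes the normal likelihood of this system with an unrestricted covariance matrix. Let $\widetilde\varphi$ denote the slope component of the global maximizer.

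\head{Theorem 3} Lemma 1 and Theorems 1 and 2 hold for differenced QML if $z_i$ is replaced by $(1,x_i')'$ and the data vector by $(1,x_i',\Delta y_{i,2-p},\ldots,\Delta y_{iT})'$. Furthermore, suppose the conditions of Theorem 2 hold for levels QML and $T\rightarrow\infty$. Then they hold for differenced QML with the same $A$, $B$, and $b$, and $\sqrt{Nn}\,(\widetilde\varphi-\widehat\varphi)\pto0$.

\head{Proof} See Appendix D.

\section{Inference}

The definitions of $B$ and $b$ involve $\Sigma^{-1}$ and $\overline W_i$, whose dimensions grow with $T$. Even so, the mean and variance in (\ref{limit}) can be estimated without regularization. I describe the procedure for levels QML. For differenced QML, make the replacements in Theorem 3.

First, regress each of $\Delta y_{i,2-p},\ldots,\Delta y_{i1}$ on $z_i$ by least squares. Starting from the fitted values, generate $\Delta y_{i2},\ldots,\Delta y_{iT}$ recursively from the differenced equation, with coefficients $\widehat\varphi$ and errors set to zero. Let $\widehat W_i$ be $W_i$ computed from this series. Next, put $\widehat\varepsilon_i=\varepsilon_i(\widehat\varphi)$ and $\widehat\Sigma=N^{-1}\sum_i\widehat\varepsilon_i\widehat\varepsilon_i'$, and compute
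\[
\widehat f_i=n^{-1/2}\,\widehat W_i'\widehat\Sigma^{-1}\widehat\varepsilon_i,\qquad
\widehat\ell_i=n^{-1/2}(\widehat\varepsilon_i'\widehat\Sigma^{-1}\widehat\varepsilon_i-n),
\]
\[
\widehat A=\frac1{2n}\frac{\partial^2Q_N(\widehat\varphi)}{\partial\varphi\,\partial\varphi'},\qquad
\widehat B=\frac1N\sum_{i=1}^N\widehat f_i\widehat f_i',\qquad
\widehat b=\frac1{N-n}\sum_{i=1}^N\widehat f_i\widehat\ell_i.
\]

\head{Theorem 4} Under the conditions of Theorem 2, $\widehat A\pto A$, $\widehat B\pto B+cA/(1-c)$, and $\widehat b-b_N\pto0$. Consequently, if $c>0$ or $B$ is nonsingular,
\[
\sqrt{Nn}\,\widehat B^{-1/2}\widehat A\,\big(\widehat\varphi+N^{-1}\widehat A^{-1}\widehat b-\varphi_0\big)\dto\mathcal N(0,I_k).
\]

\head{Proof} See Appendix D.

\bigskip
Thus $\widehat B$ picks up the additional variance term without any adjustment, and the user need not decide whether $T$ is small or large.

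\section{Error-Components Models}

\subsection{Primitive Conditions}

Suppose $e_{it}=a_i+v_{it}$ and $x_{it}=\mu_i+\mu_t^*+\widetilde x_{it}$. Here $a_i$ and $\mu_i$ are individual effects, the $\mu_t^*$ are nonrandom with $\sum_t|\mu_t^*|^2\leq M$, and $w_{it}=(v_{it},\widetilde x_{it}')'$ has mean zero. Let $\omega_i$ stack $1$, the nonconstant elements of $(a_i,\mu_i')'$, $y_i^o$, and $w_{i1},\ldots,w_{iT}$.

\head{Lemma 2} Assume C1, and suppose that for some $r>2$ and $\varrho\in(0,1)$:
\begin{description}
\item[(i)] the elements of $\omega_i$ have bounded moments of order $2r$, and the eigenvalues of $E(\omega_i\omega_i')$ are at least $1/M$;
\item[(ii)] for each $i$ there are independent random elements $\epsilon_{it}$, $t\in\mathbb Z$, such that $\|w_{it}-E(w_{it}|\epsilon_{i,t-j},\ldots,\epsilon_{i,t+j})\|_{2r}\leq M\varrho^j$ for all $t$ and $j\geq0$; and
\item[(iii)] the roots of $1-\sum_j\delta_{0j}u^j$ lie outside the unit circle.
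\end{description}
Then C2, C3, and C5 hold.

\head{Proof} See Appendix E.

\bigskip
The lemma allows serial correlation and time-series heteroskedasticity of unknown form. The effects and initial values may be nonlinear functions of the whole regressor path. It also allows errors such as $v_{it}=x_{it}\epsilon_{it}$ with autoregressive $x_{it}$, the type simulated by Phillips (2017).

\subsection{An Example}

Let $p=K=1$, $|\delta_0|<1$, and $\beta_0\neq0$, with individuals i.i.d. Let $v_{it}=x_{it}\epsilon_{it}$, where $\{x_{it}\}$ and $\{\epsilon_{it}\}$ are independent i.i.d.\ sequences with mean zero and variance one. Let $(a_i,y_{i0})$ be independent of both, with a nonsingular covariance matrix, and let all of these variables have $2r$ moments.

If $\Delta$ is the $n\times T$ differencing matrix, then $\Sigma=\Delta\Delta'$, and $\Delta'\Sigma^{-1}\Delta$ removes time averages. Put $\overline y_{it}=\beta_0\sum_{0\leq j<t}\delta_0^jx_{i,t-j}$. Up to terms that vanish in mean square as $T\rightarrow\infty$, we have $f_i=n^{-1/2}\sum_t(\overline y_{i,t-1},x_{it})'v_{it}$ and $\ell_i=n^{-1/2}\sum_t(v_{it}^2-1)$. Hence
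\[
A=\mathrm{diag}\Big(\frac{\beta_0^2}{1-\delta_0^2},\,1\Big),\quad
B=\mathrm{diag}\Big(\frac{\beta_0^2}{1-\delta_0^2},\,Ex_{it}^4\Big),\quad
b=\big(0,\ Ex_{it}^4\,E\epsilon_{it}^3\big)'.
\]
Table 1 evaluates (\ref{limit}) when $x_{it}$ is uniform and $\epsilon_{it}$ is a standardized chi-square variate with five degrees of freedom. Its last row refers to the nominal 95 percent interval for $\beta_0$ based on $\mathcal N(0,A^{-1}BA^{-1})$. The entries are limits, not simulation results.

\begin{center}
\textbf{Table 1:} Limit distribution of $\sqrt{Nn}\,(\widehat\beta-\beta_0)$.

\medskip
\begin{tabular}{lrrrrr}
\hline
$c$ & $0$ & $0.05$ & $0.10$ & $0.20$ & $0.40$\\ \hline
mean & $0$ & $-0.51$ & $-0.72$ & $-1.02$ & $-1.44$\\
variance & $1.80$ & $1.85$ & $1.91$ & $2.05$ & $2.47$\\
coverage & $0.95$ & $0.93$ & $0.91$ & $0.86$ & $0.77$\\ \hline
\end{tabular}
\end{center}

\section{Conclusions}

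QML with an unrestricted error covariance matrix is usually regarded as a method for short panels. This paper showed that its slope estimator remains $\sqrt{NT}$-consistent and asymptotically normal for every limit of $T/N$ below the one at which the estimator ceases to exist. The bias and the additional variance that arise when $T/N$ does not vanish can both be estimated.

When $T$ grows, the conditions exclude some models that the fixed-$T$ theory covers. Condition C2 rules out random individual-specific error variances that persist over the whole sample. With weakly dependent $v_{it}$s, C3 rules out unit roots and trending regressors. And C4 requires relevant exogenous regressors, because an unrestricted covariance matrix leaves too little information about $\delta_0$ in a pure autoregression.

\section*{Appendix A: Lemma 1 Proof}

Appendices A through C treat both estimators. For levels QML let $y_i^*=\Delta y_{i1}$ and $p_*=1$. For differenced QML let $y_i^*=(\Delta y_{i,2-p},\ldots,\Delta y_{i1})'$ and $p_*=p$, and make the replacements in Theorem 3. In either case the model is recursive, so $(z_i',\varepsilon_i(\varphi)',y_i^{*\prime})'$ is a linear transformation of the data vector with determinant $\pm1$.

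Both criteria are normal log-likelihoods, with unrestricted covariance, for the residuals $\varepsilon_i(\varphi)$ and $y_i^*-\Pi z_i$, where $\Pi$ is free. For differenced QML this is the definition. For levels QML, map $u_i$ to $(\Delta u_{i2},\ldots,\Delta u_{iT},u_{i1})$. This map has determinant $\pm1$, and $u_{i1}=\Delta y_{i1}-\Pi z_i$, with $\Pi'$ a translate of $\theta$.

Let $Y^*$ have rows $y_i^{*\prime}$. Maximizing over the covariance matrix leaves, up to a constant, minus one half of the logarithm of
\[
\det(\mathcal E'\mathcal E)\,\det[(Y^*-Z\Pi')'(I-P_{\mathcal E})(Y^*-Z\Pi')].
\]
Least squares minimizes the second factor, uniquely under the spanning assumption. The minimum is $d(\varphi)=\det[Y^{*\prime}(I-P_{(Z,\mathcal E)})Y^*]$. The Gram determinant of $(Z,\mathcal E,Y^*)$ is free of $\varphi$ and equals $\det(Z'Z)\det[\mathcal E'(I-P_Z)\mathcal E]\,d(\varphi)$. This proves the first claim.

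If the sample has a density, $(Z,\mathcal E(\varphi_0))$ almost surely has rank $\min(N,m-p_*)$. For $N<m$ the matrix $I-P_{(Z,\mathcal E)}$ then has rank less than $p_*$, so $d(\varphi_0)=0$. The residual moment matrix is singular, and the likelihood is unbounded.

\section*{Appendix B: Theorem 1 Proof}

Conditions C2 and C5 are unchanged if $s_i$ is rotated. I may therefore take $s_i=(\zeta_i',\eta_i',\xi_i')'$, where $\zeta_i=[E(z_iz_i')]^{-1/2}z_i$, $\eta_i=\Sigma^{-1/2}\varepsilon_i$, and $\xi_i$ is the standardized residual from projecting $y_i^*$ on $z_i$ and $\varepsilon_i$. Let $S=N^{-1}\sum_is_is_i'$, with blocks $S_{\eta\zeta}$ and so on. Let $S^*$ be the Schur complement of $S_{\zeta\zeta}$ in $S$. Its eigenvalues lie between the extreme eigenvalues of $S$.

The $j$th column of $W_i$ is linear in the data, so we can write
\[
\Sigma^{-1/2}W_{i\cdot j}=J_j's_i=\Gamma_j'\zeta_i+C_j'\eta_i+\Lambda_j'\xi_i.
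\]
Then $\Sigma^{-1/2}\overline W_{i\cdot j}=\Gamma_j'\zeta_i$, and $nA_N$ has elements $\tr(\Gamma_j'\Gamma_l)$. Put $M_0=1+\sum_{j=1}^k\|J_j\|$ and $h=\varphi-\varphi_0$. We have $\Sigma^{-1/2}\varepsilon_i(\varphi)=J(h)'s_i$, where
\[
J(h)=(0,I_n,0)'-\sum_jh_jJ_j=\begin{pmatrix}-\Gamma(h)\\ U(h)\end{pmatrix},\qquad\Gamma(h)=\sum_jh_j\Gamma_j.
\]
The $(n+p_*)\times n$ matrix $U(h)$ has full column rank for every $h$, because the transformation in Appendix A is nonsingular. Moreover,
\begin{equation}
Q_N(\varphi)=\ln\det(J'SJ)-\ln\det(U'S^*U).\label{QN}
\end{equation}
Let $Q(\varphi)$ be the value of (\ref{QN}) at $S=I$, and let $\Phi(S,J)=\ln\det(J'SJ)-\ln\det(J'J)$. Then
\begin{equation}
Q_N-Q=\Phi(S,J)-\Phi(S^*,U),\qquad|Q_N-Q|\leq2n\|\ln S\|.\label{diff}
\end{equation}

\head{Lemma B.1} $Q(\varphi)\geq n\,h'A_Nh/[2(1+M_0|h|)^2]$ for all $\varphi$, and $Q(\varphi)=0$ if $A_Nh=0$. The Hessian of $Q$ at $\varphi_0$ is $2nA_N$.

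\head{Proof} We have $Q=\ln\det[I+\Gamma(U'U)^{-1}\Gamma']$ and $\|\Gamma(h)\|_F^2=nh'A_Nh$. Both $\|U\|$ and $\|\Gamma\|$ are at most $1+M_0|h|$. Hence $Q\geq\ln\det[I+\Gamma\Gamma'/(1+M_0|h|)^2]$, and the bound follows from $\ln(1+x)\geq x/2$ on $[0,1]$. If $A_Nh=0$, then $\Gamma(h)=0$. Finally, $U(0)'U(0)=I$ gives $Q=nh'A_Nh+O(|h|^3)$.

\head{Lemma B.2} Suppose $M_0$ and $\|\ln S\|$ are bounded, $A_N\rightarrow A$ with $A$ positive definite, and
\begin{equation}
\sup_{\varphi\in\mathbb R^k}n^{-1}|Q_N(\varphi)-Q_N(\varphi_0)-Q(\varphi)|\rightarrow0.\label{unif}
\end{equation}
Then $Q_N$ eventually has a unique global minimizer, which converges to $\varphi_0$. Also, $(2n)^{-1}\partial^2Q_N(\varphi_N)/\partial\varphi\partial\varphi'\rightarrow A$ whenever $\varphi_N\rightarrow\varphi_0$. If the hypotheses hold in probability, so do the conclusions.

\head{Proof} For $|h|\leq1/(2M_0)$ the singular values of $J$ and $U$ lie in $[1/2,3/2]$. Each third derivative of (\ref{QN}) is then a fixed finite sum of traces of $n\times n$ matrices of bounded norm. So the third derivatives of $Q_N/n$ and $Q/n$ are bounded on this ball.

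Let $\epsilon_N$ be the supremum in (\ref{unif}). Second differences with a small step $\tau$ show that the Hessian of $(Q_N-Q)/n$ at $\varphi_0$ has norm at most $M(\epsilon_N/\tau^2+\tau)$. Letting $N\rightarrow\infty$ and then $\tau\rightarrow0$ shows that it tends to zero. Lemma B.1 and the bound on third derivatives now give the claim about the Hessian. They also show that $Q_N$ is eventually strictly convex on a fixed ball around $\varphi_0$. By Lemma B.1 and (\ref{unif}), $Q_N$ eventually exceeds $Q_N(\varphi_0)$ everywhere outside any given ball around $\varphi_0$. This proves the claim about the minimizer. For the last statement, argue on the event $\|\ln S\|\leq M'$, whose probability is close to one for large $M'$.

\head{Proof of Theorem 1} The strong law for independent variables with bounded moments of order $1+\epsilon/2$ gives $S\rightarrow I$ almost surely. If $A_N$ is nonsingular, (\ref{diff}) and Lemmas 1 and B.2 give the assertions about $\widehat\varphi$. The maximizing nuisance parameters in Appendix A are continuous functions of $(\varphi,S)$ and equal their true values at $(\varphi_0,I)$, so they converge too.

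Next, $E(L_N)$ is $L_N$ evaluated at $S=I$. Its profile in $\varphi$ is therefore a constant minus $Q/2$, and Lemma B.1 gives the last assertion. The nuisance block of $H_0$ is block diagonal between projection coefficients and covariance parameters, because the true residuals are orthogonal to $z_i$. Both diagonal blocks are those of a normal regression model and are negative definite. The Schur complement of the nuisance block is the Hessian of the profile, $-nA_N$. Hence $H_0$ is negative definite exactly when $A_N$ is nonsingular.

\section*{Appendix C: Theorem 2 Proof}

The conditions of Theorem 2 are in force throughout. Lemmas C.1 and C.2 verify the hypotheses of Lemma B.2, and Lemmas C.3 through C.5 deal with the score.

Note first that $m\leq Mn$ and that $M_0$ is bounded. To see the latter, let $\iota_1$ be the first unit vector, let $\Delta X_i$ be the last $K$ columns of $W_i$, and put $q_{ij}=\sum_{l=1}^j\mathsf L^{l-1}\iota_1\Delta y_{i,l+1-j}$. For $j\leq p$,
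\begin{equation}
W_{i\cdot j}=q_{ij}+\mathsf L^j\mathsf F(\delta_0)\Big(\Delta X_i\beta_0+\sum_{l=1}^p\delta_{0l}q_{il}+\varepsilon_i\Big).\label{rec}
\end{equation}
By C3, the second-moment matrix $J_j'J_j$ of $\Sigma^{-1/2}W_{i\cdot j}$ thus has bounded norm for every $j\leq k$.

\head{Lemma C.1} (a) $\|S\|=O_p(1)$, and $\|S-I\|\pto0$ if $c=0$. (b) For some $\epsilon_0>0$ and all large $N$, $P(\lambda_{\min}(S)<\epsilon_0)\leq e^{-\epsilon_0N}$. This remains true if one or two given individuals are omitted from $S$.

\head{Proof} Srivastava and Vershynin (2013, Theorem 1.1 and Corollary 1.4) consider independent vectors with $E(s_is_i')=I$. They assume that, for some $M$ and $\epsilon>0$, $P(|Ps_i|^2>t)\leq Mt^{-1-\epsilon}$ for every orthogonal projection $P$ and $t>M\,\mathrm{rank}(P)$. They show that $E\|S\|$ is then bounded if $m/N$ is bounded, and that $E\|S-I\|\rightarrow0$ if $m/N\rightarrow0$. By C2 and Markov's inequality, their assumption holds with $\epsilon=r/2-1$. This proves (a).

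For (b), I use their randomized form of the barrier method of Batson et al.\ (2012), with the regularity shifts of Chafa\"{\i} and Tikhomirov (2018). Yaskov (2016) gives related bounds. Take $\bar c<1$ with $m\leq\bar cN$, and take $\phi$ so large that $\nu=1/(1+\phi)-\bar c/\phi>0$. Fix a small $\alpha\in(0,1)$. Add the matrices $s_is_i'$ one at a time to a running sum $\mathcal V$, and maintain a barrier $u<\lambda_{\min}(\mathcal V)$. Write $\mathcal R=(\mathcal V-uI)^{-1}$. Start from $\mathcal V=0$ and $u=-m/\phi$, so that $\tr\mathcal R=\phi$.

Each step has two parts. First, if $\|\mathcal R\|>\alpha^2$, lower $u$ by $\alpha^{-2}$. This reduces $\tr\mathcal R$ by at least $\alpha^2/2$ and makes $\|\mathcal R\|\leq\alpha^2$. Second, add the next matrix $ss'$ and raise $u$ by
\[
\vartheta=(1-\alpha)\frac{\min(\tau,1/\alpha)}{1+s'\mathcal Rs},\qquad\tau=\frac{s'\mathcal R^2s}{\tr\mathcal R^2}.
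\]
Because $\vartheta\|\mathcal R\|\leq\alpha$, the barrier stays below the spectrum. By the Sherman--Morrison formula, the new trace is at most
\[
\tr\mathcal R-\frac{s'\mathcal R^2s}{1+s'\mathcal Rs}+\frac{\vartheta\tr\mathcal R^2}{1-\alpha}\leq\tr\mathcal R.
\]
The trace therefore never increases, and the downward moves total at most $2\phi/\alpha^4$.

Given the past, C2 implies $E\tau=1$, $E\tau^2\leq M$, and $\|s'\mathcal Rs-\tr\mathcal R\|_2\leq M\alpha\sqrt\phi$. So the conditional mean of $\vartheta$ is at least $1/(1+\phi)-\nu/4$ if $\alpha$ is small. Since $0\leq\vartheta\leq1/\alpha$, Azuma's inequality shows that the upward moves total at least $N[1/(1+\phi)-\nu/2]$, except with exponentially small probability. The final barrier is then at least $N\nu/2-2\phi/\alpha^4$. The same argument applies to $N-1$ or $N-2$ individuals.

\head{Lemma C.2} The convergence in (\ref{unif}) holds in probability.

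\head{Proof} If $c=0$, use (\ref{diff}) and Lemma C.1(a). Suppose $c>0$. By Lemma C.1, $\|\ln S\|=O_p(1)$. The difference $\ln\det S^*-\Phi(S^*,U)$ is the log-determinant of a $p_*\times p_*$ Schur complement in a rotation of $S^*$. It is thus at most $p_*\|\ln S\|$ in absolute value. It remains to show that the oscillation of $\Phi(S,J(h))$ over $h\in\mathbb R^k$ is $o_p(n)$.

Let $P(h)$ be the projection on the columns of $J(h)$, so that $\Phi(S,J)=\ln\det(PSP+I-P)$. Consider the functions
\[
\det[J(h)'J(h)]\,\big(P_{jl}(h)-uN^{-2}\big)\qquad(j,l\leq m,\ \ u=-N^2,\ldots,N^2).
\]
They are polynomials in $h$ of degree at most $2n$. Any $\nu\geq k\geq2$ polynomials of degree at most $d$ in $k$ variables have at most $(50d\nu/k)^k$ sign patterns, zero signs included (Matou\v{s}ek 2002, Theorem 6.2.1; add a dummy variable if $k=1$). Choose one $h$ for each sign pattern. This gives a nonrandom set of at most $N^M$ points. Two values of $h$ with the same pattern have projections within $N^{-2}$ of each other elementwise, and so within $1/N$ in operator norm. Their values of $\Phi$ differ by $O_p(m/N)=O_p(1)$, uniformly. We may therefore restrict attention to the chosen points.

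For such a point let the columns of $O$ be an orthonormal basis for those of $J(h)$. Let $\psi$ be the logarithm truncated at $\pm M'$. On the event $\|\ln S\|\leq M'$ we have $\Phi(S,J)=\tr\psi(O'SO)$. By eigenvalue interlacing, replacing one individual changes this trace by at most $2M'$. The bounded differences inequality gives
\[
P\big(|\tr\psi(O'SO)-E\tr\psi(O'SO)|>\epsilon n\big)\leq2\exp[-\epsilon^2n^2/(2NM'^2)].
\]
The sum of these probabilities over the chosen points tends to zero.

Finally, the vectors $O's_i$ are independent, have second-moment matrix $I_n$, and satisfy $\Var(s_i'ODO's_i)=o(N^2)$ whenever $\|D\|$ is bounded. Under these conditions the spectral distribution of $O'SO$ converges to the Marchenko--Pastur law with ratio $c$ (Bai and Zhou 2008, Theorem 1.1). Thus $n^{-1}E\tr\psi(O'SO)$ has the same limit along every sequence of matrices $O$, and so converges uniformly in $O$. Because $M'$ is arbitrary, the lemma follows.

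\bigskip
Now let $o_i$ be any one of $\eta_i$, $(\eta_i',\xi_i')'$, and $s_i$. Let $l$ be its length and $S_o$ the corresponding block of $S$. Put $R=(S_o+N^{-2}I)^{-1}$, and let $R_i$ be the same matrix with the $i$th term omitted from $S_o$. Their norms never exceed $N^2$, so by Lemma C.1(b) all moments of $\|R\|$ and $\|R_i\|$ are bounded. Also, $\|R-S_o^{-1}\|=O_p(N^{-2})$.

Let $E_i$ denote expectation over individual $i$ alone, and define
\[
\rho=\frac{\sqrt n}N,\qquad d_i=\frac{o_i'R_io_i}N,\qquad\pi_i=\frac1{1+d_i},\qquad\bar\pi_i=\frac1{1+E_id_i}.
\]
Condition C2 gives $\|d_i-E_id_i\|_r\leq M\rho$. The Sherman--Morrison formula gives
\begin{equation}
R_i-R=N^{-1}\pi_iR_io_io_i'R_i,\qquad Ro_i=\pi_iR_io_i,\qquad\tr(R_i-R)\leq\|R_i\|\min(1,d_i).\label{SM}
\end{equation}
In particular, $\|R_i-R\|_F=O_p(n/N)$. Order statements involving $i$ are uniform in $i$, in the sense that they hold along every nonrandom sequence of indices. Estimates like those in the next lemma are standard in random matrix theory. Much finer ones, under stronger concentration assumptions, are in Fan et al.\ (2026) and Ma and Misiakiewicz (2026).

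\head{Lemma C.3} For nonrandom $D$:
\begin{description}
\item[(a)] $\Var[\tr(DR)]\leq M\|D\|_F^2/N$;
\item[(b)] $\|\pi_i-(1-l/N)\|_2\leq M\rho$;
\item[(c)] $\|ER-(1-l/N)^{-1}I\|\leq M\rho$; and
\item[(d)] if $o_i=\eta_i$ and $\|D\|\leq M$, then $\tr(DR_i^2)=(1-c)^{-3}\tr D+o_p(n)$.
\end{description}

\head{Proof} Put $\upsilon_i=o_i'R_iDR_io_i$, so that $\tr(DR)=\tr(DR_i)-\pi_i\upsilon_i/N$. We have
\[
|\pi_i\upsilon_i-\bar\pi_iE_i\upsilon_i|\leq|\upsilon_i-E_i\upsilon_i|+\sqrt l\,\|R_i\|^2\|D\|_F\,|d_i-E_id_i|,
\]
and the right side has $L^2$ norm at most $M\|D\|_F$. Thus $\tr(DR)$ is within $M\|D\|_F/N$, in $L^2$, of a variable that does not involve individual $i$. The Efron--Stein inequality gives (a).

By (a) and (\ref{SM}), $\|d_i-d^*\|_2\leq M\rho$ for $d^*=E(\tr R)/N$. Also,
\begin{equation}
I-N^{-2}R=RS_o=N^{-1}\sum_i\pi_iR_io_io_i'.\label{ident}
\end{equation}
Taking traces gives $N^{-1}\sum_i\pi_i=1-l/N+N^{-3}\tr R$. Hence $1/(1+d^*)=1-l/N+O(\rho)$, which proves (b).

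For unit vectors $u$ and $v$, we have $\|u'R_io_io_i'v\|_2\leq M$ and $E|u'(R_i-R)v|\leq M/N$. Taking expectations in (\ref{ident}) and using (b) therefore gives $u'v=(1-l/N)\,u'(ER)v+O(\rho)$. This proves (c).

If $c=0$, (d) follows from $\|R_i-I\|\pto0$. If $c>0$, use the identity $\tr(DR)-N^{-2}\tr(DR^2)=N^{-1}\sum_i\pi_i^2\upsilon_i$. By C2, (b), and (\ref{SM}), each $\pi_i^2\upsilon_i$ is within $M\sqrt n$, in $L^1$, of $(1-n/N)^2\tr(DR^2)$. By (a) and (c), $\tr(DR)=(1-c)^{-1}\tr D+o_p(n)$. Since $\tr[D(R_i^2-R^2)]=O_p(1)$, (d) follows.

\head{Lemma C.4} Let $g_i=\Gamma'\zeta_i$, where $\Gamma$ is nonrandom with $n$ columns and $\|\Gamma\|\leq M$. Put $G=N^{-1}\sum_i\eta_ig_i'$ and
\[
\sigma_i^2=\frac1n\Big[\Var(g_i'\eta_i)+\frac c{1-c}\|\Gamma\|_F^2\Big],\qquad
\gamma_i=\frac1n\Cov(g_i'\eta_i,\eta_i'\eta_i).
\]
If $N^{-1}\sum_i\sigma_i^2\rightarrow\sigma^2$ and $\sqrt c\,N^{-1}\sum_i\gamma_i\rightarrow\mu$, then $\sqrt{N/n}\,\tr(S_{\eta\eta}^{-1}G)\dto\mathcal N(-\mu,\sigma^2)$.

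\head{Proof} The proof derives a differential equation for the characteristic function, a device used for random matrices by, among others, Lytova and Pastur (2009). Take $o_i=\eta_i$, and let $G_i$ be $G$ without its $i$th term. The terms of $G$ are independent with mean zero, so $E\|G\|_F^2\leq Mn^2/N$, and likewise for $G_i$. We may therefore replace $S_{\eta\eta}^{-1}$ by $R$. Define $\mathcal T=\sqrt{N/n}\,\tr(RG)$, $\mathcal T_i=\sqrt{N/n}\,\tr(R_iG_i)$, and
\[
X_i=\frac{g_i'R_i\eta_i}{\sqrt n},\qquad
Y_i=\frac{\eta_i'R_iG_iR_i\eta_i}{\sqrt n},\qquad
V_i=\frac{\eta_i'R_i\eta_i-\tr R_i}{\sqrt n}.
\]
Then $E_iX_i=0$, and (\ref{SM}) gives the exact relations
\begin{equation}
\mathcal T=\frac1{\sqrt N}\sum_i\pi_iX_i,\qquad
\mathcal T-\mathcal T_i=\frac{\pi_i(X_i-Y_i)}{\sqrt N},\qquad
\pi_i=\bar\pi_i-\rho\,\pi_i\bar\pi_iV_i.\label{loo}
\end{equation}

\textit{Step 1: moment bounds.} By C2, $\|X_i\|_r+\|V_i\|_r\leq M$. I show that $\|Y_i\|_2\leq M$. For nonrandom $D$, $\tr(DRGR)$ is the average over $j$ of
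\[
g_j'RDR\eta_j=\pi_j\,g_j'R_jDR_j\eta_j-\rho\,\pi_j^2X_j\,\eta_j'R_jDR_j\eta_j.
\]
The first term has $L^2$ norm at most $M\|D\|_F$. The second has $L^1$ norm at most $M\rho\sqrt n\,\|D\|_F\leq M\|D\|_F$. When $D=I$, the second is also at most $\sqrt n\,|X_j|\,\|R_j\|$ in absolute value, because $\pi_j\eta_j'R_j^2\eta_j\leq N\|R_j\|$. Applying these bounds to the sample without individual $i$ gives
\begin{equation}
E|\tr(DR_iG_iR_i)|\leq M\|D\|_F,\qquad\|\tr(R_iG_iR_i)\|_2\leq M\sqrt n.\label{RGR}
\end{equation}
Hence $\|E_iY_i\|_2\leq M$. Furthermore,
\[
E(Y_i-E_iY_i)^2\leq Mn^{-1}E(\|R_i\|^4\|G_i\|_F^2)\leq Mn/N.
\]
In the last step the event $\|R_i\|>1/\epsilon_0$ contributes an exponentially small amount. This follows from H\"older's inequality, since $\|R_i\|\leq N^2$ and $\|G_i\|_F$ has $L^r$ norm at most $Mn$.

\textit{Step 2: conditional covariances.} I claim that
\begin{equation}
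E_iX_i^2=\frac{\sigma_i^2}{(1-c)^2}+o_p(1),\qquad
E_iX_iV_i=\frac{\gamma_i}{(1-c)^2}+o_p(1),\qquad
E_iX_iY_i=o_p(1).\label{cov}
\end{equation}
For an $n\times n$ matrix $D$, let $\mathsf a(D)$ be the vec of the $m\times m$ matrix whose only nonzero block is $\Gamma D$, in position $(\zeta,\eta)$. Define $\mathsf b(D)$ in the same way, with $D$ in position $(\eta,\eta)$. Both vectors have length at most $M\|D\|_F$. By (\ref{cum}),
\begin{align*}
nE_iX_i^2&=\tr(\Gamma'\Gamma R_i^2)+\mathsf a(R_i)'\mathcal K_i\mathsf a(R_i),\\
nE_iX_iV_i&=\mathsf a(R_i)'\mathcal K_i\mathsf b(R_i),\\
nE_iX_iY_i&=\mathsf a(R_i)'\mathcal K_i\mathsf b(R_iG_iR_i).
\end{align*}
Apply Lemma C.3(a) to each element of $\mathcal K_i\mathsf a(R-ER)$ and sum. With C5, this gives
\[
E|\mathcal K_i\mathsf a(R-ER)|^2\leq M\|\mathcal K_i\|_F^2/N=o(n).
\]
Because $\|\mathcal K_i\|\leq M$, Lemma C.3(c) and (\ref{SM}) then give $|\mathcal K_i\mathsf a(R_i-(1-c)^{-1}I)|=o_p(\sqrt n)$. The same holds for $\mathsf b$. Each vector multiplying $\mathcal K_i$ in the three expressions has length $O_p(\sqrt n)$. So $\mathsf a(R_i)$ and $\mathsf b(R_i)$ can be replaced by $\mathsf a(I)/(1-c)$ and $\mathsf b(I)/(1-c)$ with error $o_p(n)$.

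By (\ref{cum}), $\mathsf a(I)'\mathcal K_i\mathsf a(I)=\Var(g_i'\eta_i)-\|\Gamma\|_F^2$ and $\mathsf a(I)'\mathcal K_i\mathsf b(I)=n\gamma_i$. Together with Lemma C.3(d), this proves the first two claims. For the third, $\mathsf a(I)'\mathcal K_i\mathsf b(R_iG_iR_i)=\tr(DR_iG_iR_i)$ for a nonrandom $D$ with $\|D\|_F\leq M\sqrt n$. This is $O_p(\sqrt n)$ by (\ref{RGR}), which suffices if $c>0$. It is $O_p(n^{3/2}/\sqrt N)$ by the Cauchy--Schwarz inequality, which suffices if $c=0$.

\textit{Step 3: the characteristic function.} Let $\chi_N(t)=Ee^{\mathrm it\mathcal T}$ and $\alpha=1-2/r$. We have $|e^{\mathrm ix}-1-\mathrm ix|\leq2|x|^{1+\alpha}$, and $E(|X_i|\,|X_i-Y_i|^{1+\alpha})\leq M$ by H\"older's inequality. Therefore, by (\ref{loo}), uniformly for bounded $t$,
\begin{align*}
\chi_N'(t)&=\frac{\mathrm i}{\sqrt N}\sum_iE\big(\pi_iX_ie^{\mathrm it\mathcal T}\big)\\
&=-\frac1N\sum_iE\Big[e^{\mathrm it\mathcal T_i}\Big\{\mathrm i\sqrt{n/N}\,E_i(\pi_i\bar\pi_iX_iV_i)+tE_i[\pi_i^2X_i(X_i-Y_i)]\Big\}\Big]+O(N^{-\alpha/2}).
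\end{align*}
By Step 1, $X_i^2$, $X_iV_i$, and $X_iY_i$ are uniformly integrable. The variables $\pi_i$ and $\bar\pi_i$ lie in $[0,1]$ and converge in probability to $1-c$. So, by (\ref{cov}), the term in braces differs from $\mathrm i\sqrt c\,\gamma_i+t\sigma_i^2$ by $o(1)$ in $L^1$. The constants $\gamma_i$ and $\sigma_i^2$ are bounded, and $Ee^{\mathrm it\mathcal T_i}=\chi_N(t)+O(N^{-1/2})$. Hence
\[
\chi_N'(t)=-(\mathrm i\mu+t\sigma^2)\chi_N(t)+o(1)
\]
uniformly for bounded $t$. Multiplying by $\exp(\mathrm i\mu t+\sigma^2t^2/2)$ and integrating gives $\chi_N(t)\rightarrow\exp(-\mathrm i\mu t-\sigma^2t^2/2)$.

\head{Lemma C.5} $-\frac12\,\partial Q_N(\varphi_0)/\partial\varphi_j=\tr(S_{\eta\eta}^{-1}S_{\eta\zeta}\Gamma_j)+o_p(\sqrt{n/N})$.

\head{Proof} Differentiate (\ref{QN}). Each log-determinant contributes a term $\tr C_j$, and these cancel. What remains is
\[
\tr(S_{\eta\eta}^{-1}S_{\eta\zeta}\Gamma_j)+\tr[\Lambda_j(\Pi_1-\Pi_2)],\qquad
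\Pi_1=S_{\eta\eta}^{-1}S_{\eta\xi},\quad\Pi_2=(S^*_{\eta\eta})^{-1}S^*_{\eta\xi}.
\]
Since $\Lambda_j$ has $p_*$ rows of bounded length, it suffices to show that $u'(\Pi_1-\Pi_2)=o_p(\sqrt{n/N})$ for nonrandom unit vectors $u$. By partitioned inversion, each of $\Pi_1$ and $\Pi_2$ equals $-(S_o^{-1})_{\eta\xi}[(S_o^{-1})_{\xi\xi}]^{-1}$, with $o_i=(\eta_i',\xi_i')'$ and $o_i=s_i$, respectively. The second factor has norm at most $\|S\|$. If $c>0$, Lemma C.3(a) and (c) give $u'(S_o^{-1})_{\eta\xi}\pto0$, as required.

If $c=0$, write $S_o^{-1}=I-(S_o-I)+(S_o-I)S_o^{-1}(S_o-I)$. For a unit vector $v$, C2 gives $E|(S_o-I)v|^2\leq Mn/N$. Thus $u'(S_o^{-1})_{\eta\xi}=-u'S_{\eta\xi}+O_p(n/N)$. Moreover, $u'S_{\eta\xi}=O_p(N^{-1/2})$ and $(S_o^{-1})_{\xi\xi}\pto I$. So $u'\Pi_1$ and $u'\Pi_2$ both equal $u'S_{\eta\xi}+o_p(\sqrt{n/N})$.

\head{Proof of Theorem 2} Lemmas 1, B.2, C.1, and C.2 give existence, uniqueness, consistency, and convergence of the Hessian. Let $\mathcal S_N$ be the vector with elements $\sqrt{N/n}\,\tr(S_{\eta\eta}^{-1}S_{\eta\zeta}\Gamma_j)$. For $\lambda\in\mathbb R^k$, apply Lemma C.4 with $\Gamma=\sum_j\lambda_j\Gamma_j$. Then $g_i'\eta_i=\sqrt n\,\lambda'f_i$ and $\|\Gamma\|_F^2=n\lambda'A_N\lambda$. By the Cram\'er--Wold device, $\mathcal S_N\dto\mathcal N(-\sqrt c\,b,\ B+cA/(1-c))$. A mean value expansion of the first-order condition and Lemma C.5 give
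\begin{equation}
\sqrt{Nn}\,(\widehat\varphi-\varphi_0)=A^{-1}\mathcal S_N+o_p(1),\label{lin}
\end{equation}
and (\ref{limit}) follows.

\section*{Appendix D: Proofs of Theorems 3 and 4}

\noindent\textbf{Proof of Theorem 3}. The first statement was proved in Appendices A through C. For the second, the standardized differenced data vector is $O's_i$ for some $O$ with orthonormal columns. So C1, C2, and C5 are inherited, and C3 is unchanged. Dropping $y_i^o$ from $z_i$ changes $\Sigma^{-1/2}\overline W_{i\cdot j}$ by $\Gamma_j'P_0\zeta_i$, where $P_0$ is a projection of rank $p$. Since $\|P_0\Gamma_j\|_F\leq M$, C2 shows that $A_N$, $B_N$, and $b_N$ change by $O(n^{-1/2})$. Lemma C.4 applies to $\Gamma=P_0\Gamma_j$ with $\mu=\sigma^2=0$, so $\mathcal S_N$ changes by $o_p(1)$. Now use (\ref{lin}) for both estimators.

\head{Proof of Theorem 4} Lemma B.2 gives $\widehat A\pto A$. Fix $\lambda$, and use the notation of Lemma C.4 with $\Gamma=\sum_j\lambda_j\Gamma_j$. Define
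\[
f_i^0=\frac{g_i'R\eta_i}{\sqrt n}=\pi_iX_i,\qquad
\ell_i^0=\frac{\eta_i'R\eta_i-n}{\sqrt n}=\frac{1-n/N-\pi_i}\rho.
\]
Then $\|f_i^0\|_r\leq M$, and $\|\ell_i^0\|_2\leq M$ by Lemma C.3(b). By (\ref{loo}), $\ell_i^0$ is the sum of $\pi_i\bar\pi_iV_i$ and an $O_p(1)$ term that does not involve individual $i$, and $E_if_i^0=O_p(\rho)$. So (\ref{cov}) gives
\begin{equation}
E_i(f_i^0)^2=\sigma_i^2+o_p(1),\qquad E_i(f_i^0\ell_i^0)=(1-c)\gamma_i+o_p(1).\label{cm}
\end{equation}
Both products are uniformly integrable, so the remainders also vanish in $L^1$.

Let $\tau_i$ be either product truncated at $\pm M'$, and put $\tau_i^*=\tau_i-E_i\tau_i$. Omitting an individual $j\neq i$ changes $R_i$ by a positive semidefinite matrix that does not involve individual $i$ and has trace $O_p(n/N)$. It therefore changes $f_i^0$ and $\ell_i^0$ by $O_p(\rho)$, and it changes $\tau_i^*$ by $o(1)$ in $L^1$. Because $E_j\tau_j^*=0$, it follows that $E(\tau_i^*\tau_j^*)\rightarrow0$ uniformly in $i\neq j$. Hence $N^{-1}\sum_i\tau_i^*\pto0$. Uniform integrability lets us remove the truncation, and (\ref{cm}) gives
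\[
\frac1N\sum_i(f_i^0)^2\pto\lambda'\Big(B+\frac c{1-c}A\Big)\lambda,\qquad
\frac1{N-n}\sum_if_i^0\ell_i^0-\lambda'b_N\pto0.
\]

It remains to show that the sample means of $(\lambda'\widehat f_i-f_i^0)^2$ and $(\widehat\ell_i-\ell_i^0)^2$ vanish in probability. Let $\Theta$ stand for any matrix that is free of $i$ and has norm $O_p((Nn)^{-1/2})$. By Theorem 2 and Lemma C.1,
\[
\Sigma^{-1/2}\widehat\varepsilon_i=\eta_i+\Theta s_i,\qquad
\Sigma^{1/2}\widehat\Sigma^{-1}\widehat\varepsilon_i=R\eta_i+\Theta s_i.
\]
Both $\overline W_i$ and $\widehat W_i$ are given by (\ref{rec}) with $\varepsilon_i=0$. The former uses $\varphi_0$ and the projection of $y_i^*$, and the latter uses $\widehat\varphi$ and the fitted value of $y_i^*$. By C3 and a Neumann series, $\Sigma^{-1/2}\mathsf F(\delta)\Sigma^{1/2}$ is bounded and Lipschitz on a fixed neighborhood of $\delta_0$. Consequently,
\[
\Sigma^{-1/2}\widehat W_i\lambda=g_i+\Theta s_i+(D+\Theta)\kappa_i.
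\]
Here $D$ is a nonrandom $n\times p_*$ matrix of bounded norm. The vector $\kappa_i$ is the fitted value of $y_i^*$ minus its projection, with each element divided by the root mean square of the corresponding element of $y_i^*$. Least squares algebra, C2, and $\|S_{\zeta\zeta}^{-1}\|=O_p(1)$ give $\sum_i|\kappa_i|^2=O_p(n)$.

Since $E|s_i|^4\leq Mn^2$, the terms without $\kappa_i$ contribute $O_p(1/N)$ to the two mean squares. Since also $E|D'R\eta_i|^4\leq M$ by (\ref{SM}), we have $\max_i|(D+\Theta)'(R\eta_i+\Theta s_i)|^2=O_p(\sqrt N)$. The term with $\kappa_i$ thus contributes $O_p(\sqrt N)\sum_i|\kappa_i|^2/(Nn)=O_p(N^{-1/2})$. This proves the limits for $\widehat B$ and $\widehat b$. The last assertion follows from Theorem 2 and Slutsky's theorem, because $b_N$ is bounded.

\section*{Appendix E: Lemma 2 Proof}

Drop the index $i$. By (ii), telescoping the conditional expectations gives $w_t=\sum_{j\geq0}w_t^j$. Here $w_t^j$ has mean zero, depends only on $\epsilon_{t-j},\ldots,\epsilon_{t+j}$, and satisfies $\|w_t^j\|_{2r}\leq M\varrho^j$.

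Fix $j$ and $l$, put $\nu=4\max(j,l)+3$, and split $\sum_{t,u}w_t^{j\prime}D_{tu}w_u^l$ according to the residues of $t$ and $u$ modulo $\nu$. For each of the $\nu^2$ pairs of residues, choose representatives with $|t_0-u_0|<\nu/2$. The pairs $(w^j_{t_0+\nu d},w^l_{u_0+\nu d})$ are then independent across $d$. Apply Burkholder's inequality once to the centered diagonal part of the sum and twice to each triangular part. This bounds the centered $L^r$ norm of each of the $\nu^2$ pieces by $M\varrho^{j+l}\|D\|_F$. Summing over the pieces and over $j$ and $l$ gives the bound $M\|D\|_F$ for centered quadratic forms in the $w_t$s.

The same splitting gives $\|\sum_td_t'w_t\|_{2r}\leq M(\sum_t|d_t|^2)^{1/2}$ for nonrandom vectors $d_t$. The number of other elements of $\omega$ is bounded, so H\"older's inequality yields
\begin{equation}
\|\omega'D\omega-E(\omega'D\omega)\|_r\leq M\|D\|_F,\qquad\|E(\omega\omega')\|\leq M.\label{omega}
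\end{equation}
The data vector is linear in $\omega$, so $s=\Psi\omega$ for a matrix $\Psi$ with $\Psi E(\omega\omega')\Psi'=I$. By (i), $\|\Psi\|\leq M$. This proves C2.

Let $\mathcal K^\omega$ be $\Var(\omega\otimes\omega)$ minus its value for a mean-zero normal vector with the same second moments. Then $\mathcal K=(\Psi\otimes\Psi)\mathcal K^\omega(\Psi\otimes\Psi)'$. The elements of $\mathcal K^\omega$ are symmetric in their four indices, and by (\ref{omega}) each row has bounded length. Hence the elements with at least one index outside the $w_t$s have a sum of squares of order $T$. The other elements are fourth cumulants of the $w_t$s and are bounded. The joint cumulant of elements of $w_{t_1}^{j_1},\ldots,w_{t_4}^{j_4}$ is at most $M\varrho^{j_1+\cdots+j_4}$ in absolute value, and it is zero unless the four dates are within $6\max(j_1,\ldots,j_4)$ of one another. The absolute values of these cumulants therefore sum to $O(T)$. Thus $\|\mathcal K\|_F^2\leq MT$, which proves C5.

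Finally, $\Sigma=\Delta E(vv')\Delta'$, where $v=(v_1,\ldots,v_T)'$. So $\Sigma$ lies between $\Delta\Delta'/M$ and $M\Delta\Delta'$ in the positive semidefinite order. Differencing removes $\mu_i$, so the second-moment matrix of each differenced exogenous regressor is at most $M\Delta\Delta'$. Also, $[(\Delta\Delta')^{-1}]_{11}=n/T$, and the initial differences have bounded second moments. This gives the first two parts of C3. For the third, note that $\mathsf L^j\Delta=\Delta\mathsf L_j$, where $(\mathsf L_jv)_t=v_{\max(t-j,1)}$ and $\|\mathsf L_j\|^2\leq j+1$. Hence $\|\Sigma^{-1/2}\mathsf L^j\Sigma^{1/2}\|\leq M\sqrt{j+1}$. By (iii), $\mathsf F(\delta_0)$ is a power series in $\mathsf L$ with geometrically declining coefficients, and C3 follows.

\bigskip
\noindent\textbf{\Large References:}

\begin{description}
\item Alvarez, J., Arellano, M. (2003). The time series and cross-section asymptotics of dynamic panel data estimators. \textit{Econometrica} 71, 1121-1159.
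\item Alvarez, J., Arellano, M. (2022). Robust likelihood estimation of dynamic panel data models. \textit{Journal of Econometrics} 226, 21-61.
\item Bai, J. (2013). Fixed-effects dynamic panel models, a factor analytical method. \textit{Econometrica} 81, 285-314.
\item Bai, J. (2023). Efficiency of QMLE for dynamic panel data models with interactive effects. arXiv:2312.07881.
\item Bai, J., Mones, P. (2025). Global identification of dynamic panel models with interactive effects. arXiv:2504.14354.
\item Bai, Z., Zhou, W. (2008). Large sample covariance matrices without independence structures in columns. \textit{Statistica Sinica} 18, 425-442.
\item Batson, J., Spielman, D. A., Srivastava, N. (2012). Twice-Ramanujan sparsifiers. \textit{SIAM Journal on Computing} 41, 1704-1721.
\item Bekker, P. A. (1994). Alternative approximations to the distributions of instrumental variable estimators. \textit{Econometrica} 62, 657-681.
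\item Bhargava, A., Sargan, J. D. (1983). Estimating dynamic random effects models from panel data covering short time periods. \textit{Econometrica} 51, 1635-1660.
\item Chafa\"{\i}, D., Tikhomirov, K. (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. \textit{Probability Theory and Related Fields} 170, 847-889.
\item Chamberlain, G. (1982). Multivariate regression models for panel data. \textit{Journal of Econometrics} 18, 5-46.
\item Fan, Z., Ma, R., Paquette, E., Wang, Z. (2026). Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.
\item Hsiao, C., Pesaran, M. H., Tahmiscioglu, A. K. (2002). Maximum likelihood estimation of fixed effects dynamic panel data models covering short time periods. \textit{Journal of Econometrics} 109, 107-150.
\item Kruiniger, H. (2013). Quasi ML estimation of the panel AR(1) model with arbitrary initial conditions. \textit{Journal of Econometrics} 173, 175-188.
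\item Kruiniger, H. (2025). Uniform quasi ML based inference for the panel AR(1) model. arXiv:2508.20855.
\item Lytova, A., Pastur, L. (2009). Central limit theorem for linear eigenvalue statistics of random matrices with independent entries. \textit{Annals of Probability} 37, 1778-1840.
\item Ma, R., Misiakiewicz, T. (2026). The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440.
\item Matou\v{s}ek, J. (2002). \textit{Lectures on Discrete Geometry}. New York, NY: Springer.
\item Phillips, R. F. (2017). Quasi maximum-likelihood estimation of dynamic panel data models. arXiv:1702.00662.
\item Srivastava, N., Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. \textit{Annals of Probability} 41, 3081-3111.
\item Yaskov, P. (2016). Controlling the least eigenvalue of a random Gram matrix. \textit{Linear Algebra and its Applications} 504, 108-123.
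\end{description}

\end{document}
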